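# Kernel-function-based interior-point methods with an additive iteration bound for convex polynomial optimization over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the complexity theorem for kernel-function-based primal-dual interior-point methods over a symmetric cone of rank $r$ from convex quadratic objectives to all convex polynomial objectives. Let the degree be at most $p$, and let the nonquadratic part depend on $k$ linear forms. From a well-centered strictly feasible point with barrier parameter $\mu^0$, suitable large- and small-update methods find a primal $\varepsilon$-solution in

$$O\Big(\big(\sqrt r\log r+p^{16}k^{\frac{p-2}{3p-4}}\big)\log\frac{r\mu^0}{\varepsilon}\Big)\quad\text{and}\quad O\Big(\big(\sqrt r+p^{16}k^{\frac{p-2}{3p-4}}\big)\log\frac{r\mu^0}{\varepsilon}\Big)$$

iterations, respectively. Each iteration factors one Newton matrix. A single initialization needs, in addition, a number of matrix inversions that is logarithmic in the data for fixed $p$. Since the costs of the cone and of the objective add, the bounds for quadratic objectives remain valid for every convex quartic over the semidefinite cone and for every convex polynomial of fixed degree over the nonnegative orthant.

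**MSC:** 90C25; 90C51

**Keywords:** interior-point methods; convex polynomials; kernel function; Euclidean Jordan algebras; acceleration; polynomial complexity

## 1 Introduction

Kernel functions entered the theory of interior-point methods (IPMs) as a way to reconcile large updates of the barrier parameter with good worst-case bounds. Peng et al. [1] and Bai et al. [2] developed the approach for linear optimization, and Vieira [3] carried it to symmetric cones. Cai et al. [4] treated convex quadratic optimization over a symmetric cone (CQSCO). They proved an iteration bound for every eligible kernel function. Its best instances are $O(\sqrt r\log r\log\frac r\varepsilon)$ for large updates and $O(\sqrt r\log\frac r\varepsilon)$ for small updates. They left nonlinear optimization as an open direction.

Bounds of order $\sqrt r$ are known for nonlinear objectives that are compatible with the barrier [5] or satisfy a scaled Lipschitz condition. The closest result over symmetric cones is due to Faybusovich [6]; see also Zhang [7] for cubics. Both conditions fail for $(x-1)^4$ on the half-line, because the second derivative vanishes at an interior point. For arbitrary convex polynomials over polyhedra, Slot et al. [8] proved polynomial solvability with the ellipsoid method. For special objectives without a conic constraint, acceleration gives much faster methods. Bullins [9] treats structured quartics, and Jambulapati et al. [10] solve $\ell_p$-regression in $k$ variables with $\tilde O_p(k^{(p-2)/(3p-2)})$ linear systems.

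Let $\mathcal V$ be an $n$-dimensional Euclidean Jordan algebra of rank $r$, with identity $e$, trace inner product and cone of squares $\mathcal K$. We study

$$\min\ f(x)=\tfrac12\langle x,\mathcal Qx\rangle+\langle c,x\rangle+g(\mathcal Bx)\quad\text{s.t.}\quad \mathcal Ax=b,\ x\in\mathcal K. \tag{P}$$

Here $\mathcal Q$ is self-adjoint and positive semidefinite, $\mathcal A:\mathcal V\to\mathbf R^m$ is linear and surjective, and $\mathcal B:\mathcal V\to\mathbf R^k$ is linear, with $k\ge1$. The polynomial $g$ is convex on $\mathbf R^k$ and has degree at most $p$, where $p\ge2$ is even. Every convex polynomial on $\mathcal V$ has this form with $k=n$. CQSCO is the case $g=0$, $\mathcal B=0$.

Let $\mathcal F$ be the feasible set, and let $\Psi$ be the barrier function of an eligible kernel function $\psi$ (Section 3.1). Fix a threshold $\tau\ge1$. We assume that $x^0\in\mathcal F\cap\operatorname{int}\mathcal K$, $y^0$, $s^0\in\operatorname{int}\mathcal K$ and $\mu^0>0$ are given, with

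$$\Psi(x^0,s^0;\mu^0)\le\tau,\qquad f(x)\ge f(x^0)+\langle s^0,x\rangle-2\langle s^0,x^0\rangle\quad(x\in\mathcal F). \tag{1}$$

By convexity, the second condition follows from the dual feasibility $\mathcal A^Ty^0+s^0=\nabla f(x^0)$ assumed in [4]. If $e\in\mathcal F$ and $\operatorname{tr}x=r$ on $\mathcal F$, then (1) also holds for $x^0=e$, $s^0=\mu^0e$ and any $\mu^0>\|\nabla f(e)\|$. Condition (1) makes the level sets of (P) compact. We fix an optimal solution $x^*$ and write

$$f^*=f(x^*),\qquad \mathcal L(U)=\{x\in\mathcal F: f(x)\le f^*+U\}.$$

Let $P$ be the quadratic representation, and let $w$ be the Nesterov–Todd scaling point, defined by $P(w)s=x$. Put

$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad d_x=\frac{P(w)^{-1/2}\Delta x}{\sqrt\mu},\qquad d_s=\frac{P(w)^{1/2}\Delta s}{\sqrt\mu}. \tag{2}$$

The algorithm works in stages, each of which halves an error bound $U$. A stage uses a smoothed objective $F$ and a moving average $\bar x$ of its iterates. The search direction solves

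$$\begin{aligned}
&\mathcal A\Delta x=0,\\
&\mathcal A^T(y+\Delta y)+s+\Delta s=\nabla F(x)+\mathcal D\Delta x+N\mathcal G\big(\Delta x-N(x-\bar x)\big),\\
&d_x+d_s=-(\sigma/\bar\delta)\,\psi'(v),
\end{aligned} \tag{3}$$

where $\mathcal D=\mathcal Q+\mathcal G+\mathcal H$. The function $F$, the positive semidefinite operators $\mathcal G,\mathcal H$ and the numbers $N,R,\bar\delta$ are defined in Section 3. System (3) has the coefficient matrix of [4, (7)], with $\mathcal D+N\mathcal G$ in place of $\mathcal Q$, so it is uniquely solvable.

An *inner iteration* solves (3), chooses $\sigma$ and the step size $\alpha$ as in Section 4, and sets

$$(x_+,y_+,s_+)=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s),\quad \bar x_+=\bar x+\alpha(N+1)(x-\bar x),\quad T_+=T+\alpha. \tag{4}$$

Figure 1 gives the whole method. For CQSCO with a dual feasible start, the iterates remain dual feasible and the direction is a positive multiple of the one in [4].

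```
Input: an eligible kernel function; τ ≥ 1; 0 < θ < 1; ε > 0;
       a starting point satisfying (1).
(x, y, s, μ) := (x⁰, y⁰, s⁰, μ⁰);  U := U₀ := 100R²μ⁰
while U > ε do                                    (one stage)
    x̂ := x;  x̄ := x;  T := 0
    construct the smoothed objective for (x̂, U)   (Section 3.2)
    while 100R²μ > U/2 do
        μ := (1 − θ)μ
        while Ψ(v) > τ do an inner iteration      (centering loop)
    while T < 2 or Ψ(v) > τ do an inner iteration (last loop)
    U := U/2
```

**Figure 1 Algorithm.**

Our aim is to show that, for the usual choices of $\tau$ and $\theta$, the term $g$ adds only $O(p^{16}k^{(p-2)/(3p-4)})$ iterations per stage to the order of the bound in [4]. The exponent of $k$ is $0$ for quadratics, $1/4$ for quartics, and always less than $1/3$. In comparison, the universal barrier [5] for the epigraph of $g$ leads to $O(\sqrt{r+k})$ iterations per halving of the error, and evaluating it requires volume computations. Running an IPM inside each step of an accelerated method multiplies the two costs. We know of no earlier bound for (P) in which they add with an exponent of $k$ below $1/2$.

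Several ingredients have precedents.

- The momentum term and the quadratic part of our potential come from Nesterov's acceleration [11].
- Charging short steps to the decrease of a potential follows Monteiro and Svaiter [12] and Carmon et al. [13].
- The term $\mathcal D\Delta x$ is a form of Hessian-driven damping [14].
- Gaussian smoothing is a standard device [15], and the proof of Lemma 2.2 uses it to obtain quasi-self-concordance in the sense of Bach [16].
- Our covariance update resembles the fixed-point equation of variational Gaussian approximation [17].

The main new step is Theorem 4.3, in which one potential controls both the momentum and the distance traveled in the cone.

Section 2 collects facts on polynomials. Section 3 treats the kernel functions and constructs the smoothed objective. Section 4 analyzes one inner iteration, Section 5 derives the iteration bounds, and Section 6 concludes.

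Throughout, $\|\cdot\|$ is the norm of the inner product, and $\|h\|_H^2=\langle h,Hh\rangle$ for $H\succeq0$. Arithmetic is exact.

## 2 Preliminaries

We use two classical inequalities [18]. Let $\varphi$ be a real polynomial of degree at most $j$ with $|\varphi|\le1$ on $[-1,1]$. Markov's inequality gives $|\varphi'|\le j^2$ on $[-1,1]$. Chebyshev's inequality gives $|\varphi(t)|\le T_j(t)\le(2t)^j$ for $t\ge1$, where $T_j(\cosh a)=\cosh ja$. Put
$$\kappa=\frac1{4p^2}.$$

**Lemma 2.1** *Let $\varphi$ be a polynomial of degree at most $p$ that is nonnegative on $[0,1]$, and let $V$ be its maximum there. Then*

(a) *$|\varphi'|\le p^2V$ and $|\varphi''|\le2p^4V$ on $[0,1]$;*

(b) *$\varphi\le2V$ on $[0,1+\kappa]$;*

(c) *$V\le2p^2\int_0^1\varphi$.*

*Proof* For (a), apply Markov's inequality to $\varphi-V/2$ and then to $\varphi'$. For (b), note that $1+2\kappa\le\cosh(1/p)$, so $T_p(1+2\kappa)\le\cosh1<2$. For (c), let $\varphi(t_0)=V$. By (a), $\varphi(t)\ge V(1-p^2|t-t_0|)$. Integrate this over a subinterval of $[0,1]$ of length $p^{-2}$ with endpoint $t_0$. □

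For a $k\times k$ matrix $\Sigma\succeq0$, let $\xi$ be a centered Gaussian vector with covariance $\Sigma$, and define

$$g_\Sigma(u)=\mathbb E\,g(u+\xi)=\sum_{j=0}^{p/2}\frac1{2^jj!}\Big(\sum_{i,l}\Sigma_{il}\partial_i\partial_l\Big)^jg(u),\qquad \omega(\Sigma,u)=g_\Sigma(u)-g(u).$$

Thus $g_\Sigma$ is a convex polynomial of degree at most $p$, and it is computed without sampling. By Jensen's inequality, $\omega$ is nonnegative and nondecreasing in $\Sigma$. Convexity of $a\mapsto\mathbb E\,g(u+a\xi)$ gives

$$\omega(a^2\Sigma,u)\le a\,\omega(\Sigma,u)\qquad(0\le a\le1). \tag{5}$$

**Lemma 2.2** *If $\Sigma\succ0$, then for all $u,h\in\mathbf R^k$,*
$$\nabla^2g_\Sigma(u+h)\preceq3\max\big\{1,\sqrt{8p}\,\|h\|_{\Sigma^{-1}}\big\}^{p-2}\,\nabla^2g_\Sigma(u).$$

*Proof* Fix $a\in\mathbf R^k$ and a vector $d$ with $\|d\|_{\Sigma^{-1}}=1$. Put $\varphi(t)=a^T\nabla^2g_\Sigma(u+td)a$. Write $\xi=\zeta d+\xi'$, where $\zeta=d^T\Sigma^{-1}\xi$ is standard normal and independent of $\xi'$. The polynomial $\pi(t)=\mathbb E\,a^T\nabla^2g(u+td+\xi')a$ is nonnegative on $\mathbf R$ and has degree at most $p-2$. We have
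$$\varphi(t)=\mathbb E\,\pi(t+\zeta),\qquad \varphi'(t)=\mathbb E\,[\zeta\,\pi(t+\zeta)].$$

The Gauss–Hermite rule with $p/2$ nodes computes both expectations exactly and has positive weights. Its nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{p/2-1}$. They therefore have modulus at most $\sqrt{2p}$, and $|\varphi'|\le\sqrt{2p}\,\varphi$.

Hence $0\le\varphi(t)\le3\varphi(0)$ for $|t|\le1/\sqrt{2p}$. For larger $t$, Chebyshev's inequality gives $\varphi(t)\le3\varphi(0)(\sqrt{8p}\,t)^{p-2}$. Taking $h=td$ proves the lemma. □

## 3 Properties of the kernel functions and the smoothed objective

### 3.1 Eligible kernel functions

Consider a three times differentiable function $\psi:(0,\infty)\to[0,\infty)$ that tends to infinity at both ends and satisfies $\psi(1)=\psi'(1)=0$, $\psi''>0$ and $\psi'''<0$. It is *eligible* [2] if

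$$\begin{aligned}&t\psi''(t)+\psi'(t)>0,\quad 2\psi''(t)^2-\psi'(t)\psi'''(t)>0&&(t<1),\\ &\psi''(t)\psi'(at)-a\psi'(t)\psi''(at)>0&&(t>1,\ a>1).\end{aligned}$$

For a spectral decomposition $v=\sum_i\lambda_i(v)c_i$, put
$$\Psi(x,s;\mu)=\Psi(v)=\sum_i\psi(\lambda_i(v)),\qquad \psi'(v)=\sum_i\psi'(\lambda_i(v))c_i,\qquad \delta=\tfrac12\|\psi'(v)\|.$$
Let $\varrho$ be the inverse of $\psi$ on $[1,\infty)$, and let $\rho$ be the inverse of $-\frac12\psi'$ on $(0,1]$. Define

$$\Psi_0=r\psi\Big(\frac{\varrho(\tau/r)}{\sqrt{1-\theta}}\Big),\quad R=\sqrt r+\frac{\varrho(2\Psi_0)}\theta,\quad \delta_0=\tfrac12\psi'(\varrho(\tau)),\quad \bar\delta=\max\{\delta,\delta_0\}. \tag{6}$$

Note that $\Psi_0\ge\tau$. The following known facts do not involve the objective.

**Lemma 3.1** ([2, 3]; see [4], Sections 3 and 4)

(a) *If $v+\alpha d_x$ and $v+\alpha d_s$ lie in $\operatorname{int}\mathcal K$, then so do $x_+$ and $s_+$, and $\Psi(v_+)\le\frac12\big(\Psi(v+\alpha d_x)+\Psi(v+\alpha d_s)\big)$.*

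(b) *$\nabla\Psi(v)=\psi'(v)$ and $D^2\Psi(v)[d,d]\le\psi''(\lambda_{\min}(v))\|d\|^2$.*

(c) *$\delta\ge\frac12\psi'(\varrho(\Psi(v)))$.*

(d) *If $\Psi(v)\le\tau$, then $\Psi(v/\sqrt{1-\theta})\le\Psi_0$.*

(e) *The function $a\mapsto a^2/\psi''(\rho(2a))$ is increasing.*

**Lemma 3.2** *One has*

(a) *$\|v\|\le\sqrt r+\varrho(\Psi(v))$;*

(b) *$\delta_0^2\le\frac12\psi''(1)\tau$ and $\delta_0(\varrho(\tau)-1)\le\tau$;*

(c) *$\rho(a)-\rho(2a)\ge2a/\psi''(\rho(2a))$ for $a>0$.*

*Proof* Since $\psi'$ is concave and vanishes at $1$, the function $a\mapsto\psi(1+\sqrt a)$ is concave. It vanishes at $0$, so it is subadditive. With $a=\sum_i\max\{\lambda_i(v)-1,0\}^2$, we obtain $\psi(1+\sqrt a)\le\Psi(v)$. Together with $\|v\|\le\sqrt r+\sqrt a$, this proves (a).

For $t\ge1$ we have $\psi'(t)^2=2\int_1^t\psi'\psi''\le2\psi''(1)\psi(t)$. Concavity of $\psi'$ also gives $\psi(t)\ge\frac12(t-1)\psi'(t)$. Taking $t=\varrho(\tau)$ proves (b).

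Finally, $2a=\psi'(\rho(a))-\psi'(\rho(2a))\le\psi''(\rho(2a))(\rho(a)-\rho(2a))$, which is (c). □

### 3.2 The smoothed objective

Put $\mathcal C(U)=\mathcal B\mathcal L(U)$. Let $\tilde g$ be $g$ minus its affine tangent at $\mathcal Bx^*$; this function is used only in proofs. Then $\tilde g\ge0$, and $\tilde g$ has the same Hessian and the same $\omega$ as $g$. For $x\in\mathcal F$, optimality of $x^*$ gives
$$f(x)-f^*=\langle\nabla f(x^*),x-x^*\rangle+\tfrac12\|x-x^*\|_{\mathcal Q}^2+\tilde g(\mathcal Bx)\ge\tilde g(\mathcal Bx).$$
Thus $0\le\tilde g\le U$ on the convex set $\mathcal C(U)$.

**Lemma 3.3** *Let $u,u'\in\mathcal C(U)$ and $\omega(\Sigma,u)\le U$. Then*
$$\omega\Big(\frac{\Sigma}{25p^4},u'\Big)\le2U\qquad\text{and}\qquad\|u'-u\|^2_{\nabla^2g_\Sigma(u)}\le200p^8U.$$

*Proof* Put $\eta=\kappa/(1+\kappa)\ge1/(5p^2)$. By (5), $0\le\mathbb E\,\tilde g(u+a\xi)\le2U$ for $0\le a\le1$.

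For $u''=u'+\kappa(u'-u)$, Lemma 2.1(b) gives $\tilde g(u'')\le2U$. Since $u'+\eta\xi=(1-\eta)u''+\eta(u+\xi)$, convexity yields $\mathbb E\,\tilde g(u'+\eta\xi)\le2U$. The first inequality follows.

Lemma 2.1(b) also gives $\mathbb E\,\tilde g(u+(1+\kappa)\xi)\le4U$. Moreover,
$$u+\eta(u'-u)+\xi=(1-\eta)\big(u+(1+\kappa)\xi\big)+\eta u'.$$
So the nonnegative convex polynomial $\varphi(t)=\mathbb E\,\tilde g(u+t\eta(u'-u)+\xi)$ is at most $4U$ at $t=0$ and $t=1$, and hence on $[0,1]$. Lemma 2.1(a) gives $\varphi''(0)\le8p^4U$. Dividing by $\eta^2$ proves the second inequality. □

Put $W=16000p^{12}k$. For $u\in\mathcal C(U)$ and a $k\times k$ matrix $G\succ0$, define

$$\operatorname{rad}(G)=\max_{u'\in\mathcal C(U)}\|u'-u\|_G,\qquad G^+=\frac1{1+\kappa}\Big(G+\frac{5k}{\kappa U}\nabla^2g_{G^{-1}}(u)\Big). \tag{7}$$

We call $G$ *adapted* to $(u,U)$ if $\omega(G^{-1},u)\le U$ and $\operatorname{rad}(G)^2\le2W$.

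**Lemma 3.4** *If $\omega(G^{-1},u)\le U$, then*
$$\omega((G^+)^{-1},u)\le U\qquad\text{and}\qquad\operatorname{rad}(G^+)^2-W\le\frac{\operatorname{rad}(G)^2-W}{1+\kappa}.$$

*Proof* The second inequality follows from Lemma 3.3, because $\frac{5k}{\kappa U}\cdot200p^8U=\kappa W$.

For the first, put $H=\nabla^2g_{G^{-1}}(u)$ and $\Sigma'=(G+\frac{5k}{\kappa U}H)^{-1}$. Then $\Sigma'\preceq G^{-1}$ and $\operatorname{tr}(H\Sigma')\le\kappa U/5$. Take independent centered Gaussian vectors $\xi'$ and $\xi''$ with covariances $\Sigma'$ and $G^{-1}-\Sigma'$. The polynomial
$$\Gamma(a)=\mathbb E\,g(u+\xi''+a\xi')-g(u)$$
is even and convex, and $\Gamma(0)\le\Gamma(1)\le U$. Gaussian integration by parts gives $\Gamma'(1)=\operatorname{tr}(H\Sigma')$. Therefore $0\le\Gamma-\Gamma(0)\le\kappa U/5$ on $[0,1]$. By Jensen's inequality and Lemma 2.1(b),
$$\omega((1+\kappa)^2\Sigma',u)\le\Gamma(1+\kappa)\le(1+2\kappa/5)U\le\sqrt{1+\kappa}\,U.$$
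Since $(G^+)^{-1}=(1+\kappa)\Sigma'$, the claim follows from (5). □

Define
$$\Omega=2+\frac{4\|\mathcal B\|\max\{U_0,\omega(I,\mathcal Bx^0)\}}{\lambda_{\min}(s^0)}.$$

**Corollary 3.5** *A matrix adapted to $(\mathcal Bx^0,U_0)$ is obtained with $\lceil10p^2\log\Omega\rceil$ updates (7). If $G$ is adapted to $(u,U)$ and $u'\in\mathcal C(U/2)$, then a matrix adapted to $(u',U/2)$ is obtained with $\lceil5p^2\log(3200p^4)\rceil$ updates.*

*Proof* In the first case, start from $\max\{1,\omega(I,\mathcal Bx^0)/U_0\}^2I$. By (5), this matrix satisfies the hypothesis of Lemma 3.4. Lemma 3.2(a) gives $\langle x^0,s^0\rangle\le U_0/100$, so (1) implies $\langle s^0,x\rangle\le2U_0$ on $\mathcal L(U_0)$. Hence $\|x\|\le\operatorname{tr}x\le2U_0/\lambda_{\min}(s^0)$ on this set, and the initial radius is at most $\Omega$.

In the second case, start from $400p^4G$. By Lemma 3.3 and (5), it satisfies the hypothesis of Lemma 3.4 at $(u',U/2)$. Its squared radius is at most $400p^4\cdot8W$.

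In both cases, iterate Lemma 3.4 and use $\log(1+\kappa)\ge1/(5p^2)$. □

A stage that starts at $\hat x\in\mathcal L(U)$ computes in this way a matrix $G$ adapted to $(\mathcal B\hat x,U)$. It then fixes

$$\Sigma=\frac{G^{-1}}{(640p^2)^2},\qquad \mathcal G=\frac U{64W}\mathcal B^TG\mathcal B,\qquad F(x)=f(x)+\omega(\Sigma,\mathcal Bx)+\tfrac12\|x-\hat x\|_{\mathcal G}^2. \tag{8}$$

Each inner iteration forms

$$\mathcal H=c_p\,\mathcal B^T\Big(\int_0^1\nabla^2g_\Sigma\big(\mathcal B(\bar x+t(x-\bar x))\big)\,dt\Big)\mathcal B,\qquad c_p=\frac1{25600p^8}. \tag{9}$$

Gauss–Legendre quadrature with $p/2$ nodes gives this integral exactly. Finally, put

$$M=5120p^2\sqrt{8pW},\qquad N=M^{\frac{2p-4}{3p-4}}\ge1. \tag{10}$$

**Theorem 3.6** *The objects in (8)–(10) have the following properties.*

(a) *$F\ge f$ and $\nabla^2F\succeq\mathcal Q+\mathcal G$ on $\mathcal V$. For $x\in\mathcal L(U)$, one has $\frac12\|x-\hat x\|_{\mathcal G}^2\le U/64$ and $F(x)\le f(x)+U/32$.*

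(b) *If $x,\bar x\in\mathcal L(U)$, then $\frac12\|x-x^*\|_{\mathcal H}^2\le U/64$.*

(c) *For $0\le a\le\kappa$ and $h\in\mathcal V$,*
$$\nabla^2F\big(x+a(x-\bar x)+h\big)\preceq\mathcal Q+\mathcal G+\frac{12p^2}{c_p}\max\Big\{1,\frac{M\|h\|_{\mathcal G}}{\sqrt U}\Big\}^{p-2}\mathcal H.$$

*Proof* Lemma 3.3 and (5) give $\omega(\Sigma,\cdot)\le2U/128$ on $\mathcal C(U)$. Together with $\operatorname{rad}(G)^2\le2W$ and the convexity of $g_\Sigma$, this proves (a).

For (b), let $u$ lie on the segment from $\mathcal B\bar x$ to $\mathcal Bx$. Then $u\in\mathcal C(U)$ and $\omega(\Sigma,u)\le U$. Apply Lemma 3.3 with $u'=\mathcal Bx$ and with $u'=\mathcal Bx^*$. The triangle inequality gives $\|\mathcal B(x-x^*)\|^2_{\nabla^2g_\Sigma(u)}\le800p^8U$. Now integrate over the segment.

For (c), let $\bar H$ be the integral in (9). Applying Lemma 2.1(b) and (c) to each quadratic form of the integrand gives
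$$\nabla^2g_\Sigma\big(\mathcal B(x+a(x-\bar x))\big)\preceq4p^2\bar H.$$
The claim follows from Lemma 2.2, since $\sqrt{8p}\,\|\mathcal Bh\|_{\Sigma^{-1}}=M\|h\|_{\mathcal G}/\sqrt U$. □

## 4 Analysis of the algorithm

Throughout this section, $x\in\mathcal F$, $x,s\in\operatorname{int}\mathcal K$ and $\Psi(v)\le2\Psi_0$. Lemma 3.2(a) then gives $\|v\|\le R$.

The solution of (3) is affine in $\sigma$, so one factorization and two right-hand sides determine it for all $\sigma$. We choose

$$\sigma=\text{the least number }\sigma\ge R\text{ for which }\|d_x-d_s\|\le4\sigma. \tag{11}$$

This takes at most one scalar quadratic equation.

**Lemma 4.1** *The number $\sigma$ exists, and*
$$\|d_x\|,\|d_s\|\le3\sigma,\qquad\|d_x\|^2+\|d_s\|^2\le10\sigma^2,\qquad\langle x+\Delta x,s+\Delta s\rangle\le\mu(6R^2-2\sigma^2).$$

*Proof* Let primes denote derivatives with respect to $\sigma$. The first two equations of (3) give $\mu\langle d_x',d_s'\rangle=\|\Delta x'\|^2_{\mathcal D+N\mathcal G}\ge0$. Hence $\|d_x'-d_s'\|\le\|d_x'+d_s'\|=2\delta/\bar\delta\le2$. The inequality in (11) therefore holds for all large $\sigma$, and the least admissible value exists.

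The first two estimates follow from $\|d_x+d_s\|\le2\sigma$ and (11). For the third, write
$$\frac1\mu\langle x+\Delta x,s+\Delta s\rangle=\Big\|v+\frac{d_x+d_s}2\Big\|^2-\Big\|\frac{d_x-d_s}2\Big\|^2\le(R+\sigma)^2-\frac14\|d_x-d_s\|^2.$$
If $\sigma=R$, this is at most $4R^2=6R^2-2\sigma^2$. Otherwise $\|d_x-d_s\|=4\sigma$ by minimality, and it is at most $2R^2-2\sigma^2$. □

With $h=\Delta x-N(x-\bar x)$, the step size is $\alpha=\min\{\alpha_1,\alpha_2,\alpha_3\}$, where

$$\alpha_1=\frac{c_p}{12p^2N},\qquad\alpha_2=\frac U{N^2\|h\|_{\mathcal G}^2},\qquad\alpha_3=\frac{2\bar\delta}{5\sigma\,\psi''(\rho(2\bar\delta))}. \tag{12}$$

Here $\alpha_2=\infty$ if $\|h\|_{\mathcal G}=0$. Note that $\alpha N\le\kappa$ and $\alpha(N+1)\le1$. In particular, $\bar x_+$ lies between $\bar x$ and $x$.

**Lemma 4.2** *One has $x_+,s_+\in\operatorname{int}\mathcal K$. Moreover:*

(a) *if $\delta\ge\delta_0$, then $\Psi(v_+)\le\Psi(v)-\alpha\sigma\delta$;*

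(b) *if $\delta<\delta_0$, then $\Psi(v)<\tau$ and $\Psi(v_+)-\Psi(v)\le\alpha\sigma\delta_0\le\tau/5$.*

*Proof* Since $|\psi'(\lambda_{\min}(v))|\le2\bar\delta$, we have $\lambda_{\min}(v)\ge\rho(\bar\delta)$. By Lemma 3.2(c), $3\alpha\sigma\le\rho(\bar\delta)-\rho(2\bar\delta)$. Recall that $\lambda_{\min}(v+d)\ge\lambda_{\min}(v)-\|d\|$ [4, Lemma 2.3]. So, for $0\le t\le\alpha$, all eigenvalues of $v+td_x$ and $v+td_s$ are at least $\rho(2\bar\delta)>0$.

Lemma 3.1(a),(b) and Lemma 4.1 now give $x_+,s_+\in\operatorname{int}\mathcal K$ and
$$\Psi(v_+)-\Psi(v)\le-\frac{2\alpha\sigma\delta^2}{\bar\delta}+\frac52\alpha^2\sigma^2\psi''(\rho(2\bar\delta))\le\alpha\sigma\Big(\bar\delta-\frac{2\delta^2}{\bar\delta}\Big).$$
This proves the bounds on the change of $\Psi$. If $\delta<\delta_0$, then $\Psi(v)<\tau$ by Lemma 3.1(c), and $\alpha\sigma\delta_0\le\frac25\delta_0^2/\psi''(1)\le\tau/5$ by Lemma 3.2(b). □

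We measure progress toward optimality by the potential

$$Z=F(x)-f^*+\langle s,x^*\rangle+\tfrac12\|z-x^*\|_{\mathcal G}^2,\qquad z=x+N(x-\bar x). \tag{13}$$

Since $\mathcal K$ is self-dual, $\langle s,x^*\rangle\ge0$, and so $Z\ge f(x)-f^*\ge0$. The extrapolated point $z$ need not lie in $\mathcal K$.

**Theorem 4.3** *If $x,\bar x\in\mathcal L(U)$ and $100R^2\mu\le U$, then*
$$Z_+\le(1-\alpha)Z+\alpha\Big(\frac U8-2\mu\sigma^2-\frac N2\|h\|_{\mathcal G}^2\Big). \tag{14}$$

*Proof* We first bound the change in $F$. For $0\le t\le\alpha$,
$$x+t\Delta x=x+tN(x-\bar x)+th.$$
By (12), $tN\le\kappa$ and $\|th\|_{\mathcal G}^2/U\le\alpha/N^2\le N^{-3}$. By (10), $(MN^{-3/2})^{p-2}=N$. Theorem 3.6(c) therefore gives
$$\nabla^2F(x+t\Delta x)\preceq\mathcal Q+\mathcal G+\alpha_1^{-1}\mathcal H\preceq\alpha^{-1}\mathcal D.$$
It follows that $F(x_+)-F(x)\le\alpha\langle\nabla F(x),\Delta x\rangle+\frac\alpha2\|\Delta x\|_{\mathcal D}^2$.

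Put $z'=x+\Delta x=z+h$. The update (4) gives $z_+=z+\alpha(N+1)h$, which is a convex combination of $z$ and $z'$. Hence

$$\frac{Z_+-Z}\alpha\le\langle\nabla F(x),\Delta x\rangle+\tfrac12\|\Delta x\|_{\mathcal D}^2+\langle\Delta s,x^*\rangle+\frac{N+1}2\big(\|z'-x^*\|_{\mathcal G}^2-\|z-x^*\|_{\mathcal G}^2\big). \tag{15}$$

Take the inner product of the second equation of (3) with $z'-x^*\in\ker\mathcal A$:

$$\begin{aligned}\langle s+\Delta s,x+\Delta x\rangle-\langle s+\Delta s,x^*\rangle={}&\langle\nabla F(x),\Delta x\rangle+\langle\nabla F(x),x-x^*\rangle\\&+\langle\mathcal D\Delta x,z'-x^*\rangle+N\langle\mathcal Gh,z'-x^*\rangle.\end{aligned} \tag{16}$$

For the last three terms we have
$$\begin{aligned}
\langle\nabla F(x),x-x^*\rangle&\ge F(x)-f^*-U/32+\tfrac12\|x-x^*\|_{\mathcal Q+\mathcal G}^2,\\
\langle\mathcal D\Delta x,z'-x^*\rangle&=\tfrac12\big(\|\Delta x\|_{\mathcal D}^2+\|z'-x^*\|_{\mathcal D}^2-\|x-x^*\|_{\mathcal D}^2\big),\\
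\langle\mathcal Gh,z'-x^*\rangle&=\tfrac12\big(\|h\|_{\mathcal G}^2+\|z'-x^*\|_{\mathcal G}^2-\|z-x^*\|_{\mathcal G}^2\big),
\end{aligned}$$
where the first line uses Theorem 3.6(a). Insert these into (16), and use $\mathcal D\succeq\mathcal G$ and Theorem 3.6(b). It follows that the right-hand side of (15) is at most
$$\langle x+\Delta x,s+\Delta s\rangle-Z+\frac{3U}{64}-\frac N2\|h\|_{\mathcal G}^2.$$
Lemma 4.1 and $\frac6{100}+\frac3{64}<\frac18$ complete the proof. □

## 5 Complexity of the algorithm

### 5.1 Iteration bounds

As in [4], let $\beta>0$ and $\gamma\in(0,1]$ satisfy

$$\frac{\psi'(\varrho(a))^2}{4\psi''\big(\rho(\psi'(\varrho(a)))\big)}\ge\beta a^{1-\gamma}\qquad(a\ge\tau). \tag{17}$$

The bound of [4, Theorem 5.2] for CQSCO, with $\mu^0=1$, is $\frac{\Psi_0^\gamma}{\theta\beta\gamma}\log\frac r\varepsilon$. Put
$$\Xi=\frac{\theta R}{\sqrt{1-\theta}\,(\varrho(\tau)-1)}=\frac{\theta\sqrt r+\varrho(2\Psi_0)}{\sqrt{1-\theta}\,(\varrho(\tau)-1)}\ge1.$$
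Section 5.2 shows that $\Xi=O(1)$ for the usual parameters.

**Lemma 5.1** *Suppose that a stage starts with*
$$\Psi(v)\le\tau,\qquad(1-\theta)U<100R^2\mu\le U,\qquad f(x)-f^*+\langle s,x^*\rangle\le U/2. \tag{18}$$
*Then it ends after at most*
$$270\,\Xi\,\frac{\Psi_0^\gamma}{\theta\beta\gamma}+\frac{110p^2N}{c_p}$$
*inner iterations, and (18) then holds with $U/2$ in place of $U$.*

*Proof* All sums below run over an arbitrary finite initial part of the stage. The resulting count therefore also proves termination.

*Invariants.* There are at most $\lceil\theta^{-1}\log2\rceil\le2/\theta$ updates of $\mu$, and throughout the stage
$$(1-\theta)U/2<100R^2\mu\le U. \tag{19}$$
Each update is made when $\Psi\le\tau$. Lemmas 3.1(d) and 4.2 thus give $\Psi\le2\Psi_0$ at all times.

Initially $z=x=\hat x$, so (18) and Theorem 3.6(a) give $Z\le U/2+U/32+U/64<U$. An update of $\mu$ does not change $Z$. Suppose that $Z\le U$ and $x,\bar x\in\mathcal L(U)$ before an inner iteration. Then (14) gives $Z_+\le U$, so $x_+\in\mathcal L(U)$. Convexity gives $\bar x_+\in\mathcal L(U)$. By induction, (14) holds in every inner iteration.

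*Sum of the step sizes.* Suppose that an iteration starts with $\Psi>\tau$ and ends with the value $\Psi_+$. Lemmas 3.1(c) and 4.2(a) and the convexity of $\psi$ give
$$\tfrac12\alpha R\,\psi'(\varrho(\Psi))\le\Psi-\Psi_+\le\psi'(\varrho(\Psi))\big(\varrho(\Psi)-\varrho(\Psi_+)\big).$$
So the step sizes in a run of consecutive such iterations, at fixed $\mu$, sum to at most $2\varrho(2\Psi_0)/R\le2\theta$.

Each centering loop is such a run, and so is the part of the last loop in which $T\ge2$. This makes at most $3/\theta$ runs. All other iterations start with $T<2$, so their step sizes sum to at most $3$. Thus $\sum\alpha\le9$.

Summing (14) and using $Z\ge0$, we obtain
$$\sum\alpha\Big(2\mu\sigma^2+\frac N2\|h\|_{\mathcal G}^2\Big)\le U+\frac{9U}8\le3U. \tag{20}$$
By (19), $\sum\alpha\sigma^2\le300R^2/(1-\theta)$. The Cauchy–Schwarz inequality then gives
$$\sum\alpha\sigma\le\frac{52R}{\sqrt{1-\theta}}. \tag{21}$$

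*Counting.* At most $9/\alpha_1$ iterations have $\alpha=\alpha_1$. An iteration with $\alpha=\alpha_2$ contributes at least $U/(2N)$ to (20), so there are at most $6N$ of these. The two counts sum to at most $110p^2N/c_p$.

For iterations with $\alpha=\alpha_3$, consider the increasing concave function
$$\Phi(a)=\int_0^a\frac{dt}{\beta\max\{t,\tau\}^{1-\gamma}}\le\frac{a^\gamma}{\beta\gamma}.$$
There are two cases.

- If $\delta\ge\delta_0$, an iteration does not increase $\Phi(\Psi)$. If also $\alpha=\alpha_3$, then Lemma 4.2(a), Lemma 3.1(c),(e) and (17) give
$$\Psi-\Psi_+\ge\frac{2\delta^2}{5\psi''(\rho(2\delta))}\ge\frac25\beta\max\{\Psi,\tau\}^{1-\gamma}.$$
So $\Phi(\Psi)$ decreases by at least $2/5$.
- If $\delta<\delta_0$, an iteration increases $\Phi(\Psi)$ by at most $\alpha\sigma\delta_0/(\beta\tau^{1-\gamma})$. If also $\alpha=\alpha_3$, this number is at least $2/5$, by (17) with $a=\tau$.

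The initial value of $\Phi(\Psi)$ and its increases at the updates of $\mu$ total at most $3\Psi_0^\gamma/(\theta\beta\gamma)$. The number of iterations with $\alpha=\alpha_3$ is therefore at most
$$\frac52\Big(\frac{3\Psi_0^\gamma}{\theta\beta\gamma}+\frac{2\delta_0}{\beta\tau^{1-\gamma}}\sum\alpha\sigma\Big)\le\Big(\frac{15}2+260\,\Xi\Big)\frac{\Psi_0^\gamma}{\theta\beta\gamma}.$$
Here we used (21), Lemma 3.2(b), $\tau\le\Psi_0$ and $\gamma\le1$. This proves the count.

*End of the stage.* The stopping rules and (19) give the first two conditions of (18) for $U/2$. Since $T\ge2$, inequality (14) gives $Z\le\frac U8+\frac{7U}8\exp(-2)<\frac U4$. This implies the third condition. □

**Theorem 5.2** *Let $g$ be a convex polynomial on $\mathbf R^k$ of degree at most $p$, let $\psi$ be any eligible kernel function, and assume (1). Let $0<\varepsilon<100R^2\mu^0$. The algorithm in Figure 1 returns $x\in\mathcal F\cap\operatorname{int}\mathcal K$ and $s\in\operatorname{int}\mathcal K$ with $f(x)-f^*\le\varepsilon$ and $\langle x,s\rangle\le\varepsilon$. The number of inner iterations is at most*

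$$\Big(270\,\Xi\,\frac{\Psi_0^\gamma}{\theta\beta\gamma}+Cp^{16}k^{\frac{p-2}{3p-4}}\Big)\Big\lceil\log_2\frac{100R^2\mu^0}\varepsilon\Big\rceil, \tag{22}$$

*where $C$ is an absolute constant. In addition, the algorithm performs $O(p^2\log\Omega)$ updates (7) in the first stage and $O(p^2\log p)$ in each later stage.*

*Proof* Taking $x=x^*$ in (1) gives
$$f(x^0)-f^*+\langle s^0,x^*\rangle\le2\langle x^0,s^0\rangle\le U_0/50.$$
So (18) holds initially. By Lemma 5.1, it holds at the start of every stage and at termination. In particular, Corollary 3.5 applies in every stage.

At termination, $f(x)-f^*\le U/2\le\varepsilon$ and $\langle x,s\rangle\le\mu R^2\le\varepsilon$. There are $\lceil\log_2(U_0/\varepsilon)\rceil$ stages. Finally, $M^2=O(p^{17}k)$ and $\frac{p-2}{3p-4}<\frac13$, so
$$\frac{p^2N}{c_p}=O\Big(p^{10+17/3}\,k^{\frac{p-2}{3p-4}}\Big).$$
This gives (22). □

### 5.2 Application to eligible kernel functions

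Suppose that $\psi(t)=O(t^2-1)$ uniformly for $t\ge1$, that $\Psi_0=O(\tau)$ and $\theta=O(\sqrt{\tau/r})$, and that $\theta$ is bounded away from $1$. Then $\varrho(\tau)-1$ is at least a constant multiple of $\sqrt\tau$. Concavity of $\varrho$ gives
$$\varrho(2\Psi_0)-1\le\frac{2\Psi_0}\tau(\varrho(\tau)-1).$$
Hence $\Xi=O(1)$, and the first term of (22) has the order obtained in [4] for quadratic objectives.

We apply this to the eligible kernel function [2]
$$\psi(t)=\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1},\qquad q\ge2. \tag{23}$$

**Corollary 5.3** *Assume (1), $r\ge2$ and $0<\varepsilon\le\mu^0$, and use the kernel function (23).*

(a) *With $q=2+\log r$, $\tau=r$ and a fixed $\theta\in(0,1)$, the number of inner iterations is*
$$O\Big(\big(\sqrt r\log r+p^{16}k^{\frac{p-2}{3p-4}}\big)\log\frac{r\mu^0}\varepsilon\Big).$$

(b) *With $q=2$, $\tau=1$ and $\theta=1/(2\sqrt r)$, it is*
$$O\Big(\big(\sqrt r+p^{16}k^{\frac{p-2}{3p-4}}\big)\log\frac{r\mu^0}\varepsilon\Big).$$

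*Proof* Since $\psi''\ge1$, we have $\varrho(a)\le1+\sqrt{2a}$ and $d:=\psi'(\varrho(a))\ge\sqrt{2a}$. For $a\ge1$, the number $t=\rho(d)$ satisfies $t^{-q}=2d+t\le3d$. Hence $\psi''(t)\le18q\,d^{1+1/q}$, and (17) holds with
$$\beta=\frac1{72q},\qquad\gamma=\frac{q+1}{2q}.$$

For $t\ge1$ we have $\psi(t)\le(t^2-1)/2$, which gives $\Psi_0=O(r)$ in (a). For $q=2$ and $t\ge1$ we also have $\psi(t)\le\frac32(t-1)^2$, which gives $\Psi_0=O(1)$ in (b). In both cases $\Xi=O(1)$ and $R=O(\sqrt r)$. The quantity $\Psi_0^\gamma/(\theta\beta\gamma)$ is $O(\sqrt r\log r)$ in (a) and $O(\sqrt r)$ in (b). Now apply Theorem 5.2. □

Taking $k=n$ gives the entries of Table 1.

**Table 1 Inner iterations for an arbitrary convex polynomial of fixed degree, under (1), with the factor $\log(r\mu^0/\varepsilon)$ omitted**

| Cone | Degree | Large-update method | Small-update method |
|---|---|---|---|
| Any symmetric cone | $2$ (as in [4]) | $O(\sqrt r\log r)$ | $O(\sqrt r)$ |
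| $\mathbf R^r_+$, or any with $n=O(r^{3/2})$ | any | $O(\sqrt r\log r)$ | $O(\sqrt r)$ |
| $\mathbf S^r_+$, or any with $n=O(r^2)$ | $4$ | $O(\sqrt r\log r)$ | $O(\sqrt r)$ |
| $\mathbf S^r_+$ | $6$ | $O(r^{4/7})$ | $O(r^{4/7})$ |
| Any symmetric cone | any | $O(\sqrt r\log r+n^{1/3})$ | $O(\sqrt r+n^{1/3})$ |

**Remark 5.4** Beyond the work of a CQSCO iteration, an inner iteration needs one gradient and $p/2$ Hessians of $g_\Sigma$, and a second right-hand side. An update (7) needs one $k\times k$ inversion and one smoothed Hessian. For fixed $p$, each of these takes polynomially many arithmetic operations.

**Remark 5.5** The coefficients of $f$ enter (22) only through the choice of $\mu^0$ in (1). No strong convexity, Lipschitz constant or sum-of-squares certificate is required.

## 6 Conclusions and remarks

Theorem 5.2 extends the unified bound of [4] from convex quadratics to all convex polynomials, for every eligible kernel function and every symmetric cone. It settles the polynomial case of the extension proposed there. For quadratic objectives and the usual parameters, the order of the bound is unchanged. For fixed $p\ge4$, the same order persists whenever $k=O(r^{(3p-4)/(2p-4)})$.

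The result has some limits. The polynomial $g$ must be convex on all of $\mathbf R^k$. When $g\ne0$, the dual iterates need not be feasible, and the optimality guarantee concerns the primal objective. The constants and the power of $p$ have not been optimized, and we report no numerical experiments.

Two questions remain. The first is whether the exponent $\frac{p-2}{3p-4}$ can be lowered to the value $\frac{p-2}{3p-2}$ known for $\ell_p$-regression [10] while the bound stays additive. The second is whether convexity on the feasible set alone is enough.
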